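# Joint Graph Learning Convexifies Fair Spectral Embedding and Selects the Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the global minimizers of unified fair spectral clustering, in which a graph, a fair embedding $U$ and discrete labels are estimated from one objective. Such models are usually justified by the idea that the clusters feed back into the graph and improve it. We show that, over a wide range of parameters, the graph barely moves. To leading order, the only effect of learning it jointly is to relax $U^\top U=I$ to $U^\top U\preceq I$. We prove this with an explicit error bound that holds for all data and all labelings. As a result, the requested number of clusters is only an upper bound, and the model selects the actual number by an eigengap rule. Below a threshold with the optimal constant $4-2\sqrt2$, it puts almost all nodes in one cluster. Finally, for noisy smooth signals on a sparse fair block model, we show that joint and separate optimization can each be consistent while the other fails.

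## I. Introduction

Spectral clustering (SC) partitions data using the low eigenvectors of a graph Laplacian [2]. When the data describe people, one often asks that each sensitive group be proportionally represented in every cluster [3]. Fair spectral clustering (FSC) expresses this as a linear constraint on the embedding [4].

In practice the graph must also be estimated. Zhang and Wang [1] therefore combine denoising, graph learning [5], fair embedding and spectral rotation [6], [7] in one objective. Like the authors of earlier unified models [8]–[11], they argue that a graph learned together with the clusters suits clustering better than one learned beforehand.

Three points remain unclear. (i) The error bound in [1] concerns stages run one after another, so it does not describe the unified objective. (ii) A penalty on the $K$ smallest eigenvalues is expected to produce $K$ communities, but a learned graph may have cheaper ways to lower them. (iii) The evidence that joint optimization changes the output is experimental. We thus ask: *what does learning the graph jointly do to the clustering?*

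The answer comes from the different scalings of two terms. Orthogonality is quadratic in the embedding, so a few very large rows can satisfy it. The rotation reward is linear and hardly notices these rows. On a fixed graph, large rows have a high Laplacian energy. A learned graph removes this energy at a logarithmic price by weakening the edges of a few nodes. Any unwanted part of the embedding can then be stored on those nodes.

Our contributions are the following.

- We prove that joint graph learning is equivalent, up to an explicit error, to freezing the graph and convexifying the orthogonality constraint. For learned graphs of bounded degree, the parameter range of this equivalence is optimal in order.
- We derive a recovery guarantee for the unified model, with clusters of arbitrary sizes. The number of clusters it returns is set by a ratio of two weights in the objective.
- We find a collapse threshold that holds for all data, and we show that its constant is optimal.
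- We separate joint from separate optimization in both directions, on a sparse version of the synthetic benchmark of [1].

**Organization:** Sections II and III review related work and the model. Section IV gives the general results, and Section V applies them to the block model. Section VI concludes. Proofs are in the appendices.

**Notations:** $B_i$ is the $i$-th row of a matrix $B$. The Frobenius, spectral and nuclear norms are $\|B\|_F$, $\|B\|_2$ and $\|B\|_*$, and $\|B\|_\infty$ is the largest absolute row sum. We write $\langle A,B\rangle=\mathrm{Tr}(A^\top B)$, $x_+=\max\{x,0\}$ and $[k]=\{1,\dots,k\}$. Unmarked vector norms are Euclidean, and $e_i$ is a coordinate vector. Finally, $x\ll y$ means $x/y\to0$, and $x\asymp y$ means that $x/y$ is bounded away from zero and infinity.

## II. Related Work

### A. Unified (Fair) SC Models

The models in [8], [9] learn a graph with $K$ connected components by penalizing its $K$ smallest Laplacian eigenvalues. The model in [12] couples embedding and rotation on a given graph. All three stages are combined in [10], [11], and fairness is added in [1]. Their analyses mainly concern the rank penalty and the convergence of alternating updates. The closest structural result we know is in [8], where the model reduces to $k$-means as its Frobenius weight tends to infinity. That limit has dense components and no rotation term. We treat sparse graphs and keep the rotation term, which turns out to decide how many clusters survive.

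### B. Guarantees for (Fair) SC

SC is consistent on block models [13] and accurate on well-clustered graphs [14]. Consistency under fairness constraints is proved in [4], [15], and faster solvers are developed in [16]. In these works, the graph does not depend on the clustering and the number of clusters is supplied. Semidefinite programs with an explicit trace penalty can select this number [17], [18]. To our knowledge, no previous result gives recovery or failure guarantees for the minimizers of a three-stage unified model, with or without fairness. Our general results cover both cases.

## III. Background

This section recalls the unified model and defines the separate model against which it is compared.

### A. The Unified FSC Model

There are $D$ nodes in sensitive groups $\mathcal D_1,\dots,\mathcal D_S$, and $K$ clusters are requested. We assume $D\ge m:=2K+S-1$ and put $\zeta=\min_s|\mathcal D_s|/D$. The matrix $F$ has columns $\mathbf 1_{\mathcal D_s}-(|\mathcal D_s|/D)\mathbf 1$ for $s\in[S-1]$. The *fair subspace* is the nullspace of $F^\top$, with orthonormal basis $Z$ and projector $P=ZZ^\top$. A partition is fair exactly when its indicator vectors lie in this subspace [4]. The case $S=1$ is ordinary SC.

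Let $W=(w_{ij})$ be symmetric and nonnegative with zero diagonal, with degrees $d_i$ and Laplacian $L$. For signals $X\in\mathbb R^{D\times N}$, the graph learning objective is

$$f(W)=\sum_{i<j}\big(\omega_{ij}w_{ij}+2\beta w_{ij}^2\big)-\sum_i\ln d_i,\qquad \omega_{ij}=\frac{\xi}{N}\|X_i-X_j\|^2 .$$

Given observations $X_o$ and weights $\xi,\beta,\mu,\gamma>0$, the model of [1] is

$$\min_{X,W,U,R,Q}\ \frac{2}{\sqrt N}\sum_i\|(X_o)_i-X_i\|+f(W)+\mu\,\mathrm{Tr}(U^\top LU)+\gamma\|Q-UR\|_F^2. \tag{1}$$

The first term is the node-adaptive fidelity term of [1] after taking the infimum over its node weights. The matrix $R$ is orthogonal, $Q\in\{0,1\}^{D\times K}$ has a single one in each row, and

$$U\in\mathcal U:=\{U\in\mathbb R^{D\times K}:U^\top U=I,\ F^\top U=0\}.$$

As in the label update of [1], columns of $Q$ may be empty.

At a global minimizer of (1), the variables $W,U,R,Q$ are optimal for the denoised signals $X$ of that minimizer. We therefore fix an arbitrary $X$. Note that $\|Q-UR\|_F^2=D+K-2\langle Q,UR\rangle$, and that $R$ can be absorbed into $U$. Let $W_0$ be the unique minimizer of $f$, with Laplacian $L_0$, and define

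$$\Phi_L(V,Q)=\mu\,\mathrm{Tr}(V^\top LV)-2\gamma\langle Q,V\rangle .$$

The labels returned by (1) then minimize

$$J(Q)=\min_{W,\ U\in\mathcal U}\ f(W)-f(W_0)+\Phi_L(U,Q).$$

### B. The Separate Model

To isolate the effect of joint graph learning, we learn the graph first and leave the rest of the objective unchanged:

$$J_{\rm sep}(Q)=\min_{U\in\mathcal U}\Phi_{L_0}(U,Q).$$

Following [1], we call $Z^\top L_0Z$ the *fair graph*. Its eigenvalues are $0=\tilde\lambda_1\le\tilde\lambda_2\le\cdots$.

## IV. Model Analysis

We first identify the problem that the unified model effectively solves. We then describe its solutions and relate them to earlier work.

### A. What Does Joint Optimization Change?

Define the convexified model

$$J_{\rm cvx}(Q)=\min_{V\in\overline{\mathcal U}}\Phi_{L_0}(V,Q),\qquad \overline{\mathcal U}=\{V\in\mathbb R^{D\times K}:V^\top V\preceq I,\ F^\top V=0\}.$$

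Let $d_{\max}$ be the largest weighted degree of $W_0$, and let $\Delta$ be the largest number of neighbors of a node in $W_0$. Three quantities govern the model:

$$M=\mu d_{\max},\qquad \Gamma=\gamma\sqrt D,\qquad \Lambda=\frac{\beta d_{\max}^2D}{\Delta}.$$

They measure the embedding term, the rotation term and the resistance of the graph to global change, respectively.

**Proposition 1.** *For all signals $X$ and all labelings $Q$,*

$$-\mathcal E_1\le J(Q)-J_{\rm cvx}(Q)\le\mathcal E_2, \tag{2}$$

*where*

$$\mathcal E_1=\frac{2K^{3/2}}{\sqrt\zeta}(M+\Gamma)\Big(\frac M\Lambda\Big)^{1/3},\qquad \mathcal E_2=3m\ln(1+M).$$

*Moreover,*

$$0\le J_{\rm sep}(Q)-J(Q)\le KM^2D/\Lambda, \tag{3}$$

$$0\le J(Q)+2\gamma\|Z^\top Q\|_*\le 2D\ln(1+2KM/D). \tag{4}$$

*Proof.* The upper bound in (2) completes $V$ to an orthonormal matrix on $m$ weakly attached nodes. The lower bound clips the large rows of $U$ and shows that the graph cannot respond to the rest. See Appendix A. ∎

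Put $\mathcal E=\mathcal E_1+\mathcal E_2$. By (2), every minimizer $\widehat Q$ of $J$ satisfies

$$J_{\rm cvx}(\widehat Q)\le\min_QJ_{\rm cvx}(Q)+\mathcal E. \tag{5}$$

Fix $K,S,\zeta$ and let $\Gamma\asymp M$, so that neither clustering term dominates. All the functionals are then $O(M)$, while $\mathcal E=o(M)$ whenever $1\ll M\ll\Lambda$.

If $\Delta$ is bounded and $\beta d_{\max}^2\asymp1$, then $\Lambda\asymp D$. Proposition 1 then covers every scale of $M$ except the two boundaries.

| Range | $J(Q)$ up to $o(M)$ | Effect of joint learning |
|---|---|---|
| $M\ll1$ | $J_{\rm sep}(Q)$ | none |
| $1\ll M\ll D$ | $J_{\rm cvx}(Q)$ | orthogonality is relaxed |
| $M\gg D$ | $-2\gamma\lVert Z^\top Q\rVert_*$ | the data drop out at leading order |

The middle range cannot be widened. Suppose that $K\ge2$, $\tilde\lambda_2\asymp d_{\max}$ and $\Gamma=\mu\tilde\lambda_2$. A constant labeling has $J_{\rm cvx}=-2\Gamma$ but $J_{\rm sep}\ge-\Gamma$. A fair bisection has $J_{\rm cvx}\ge-2\Gamma$ by (12) below, but $-2\gamma\|Z^\top Q\|_*=-2\sqrt2\,\Gamma$.

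Such instances exist, because any graph $W$ with positive degrees satisfying $2\beta d_i^2\le1$ is learned exactly from some data. Indeed, $\mathrm{diag}(1/d_i)+2\beta W$ is diagonally dominant, so it equals $\frac\xi NXX^\top$ for some $X$, and then $\nabla f(W)=0$. One can thus take $W_0$ to be a bounded-degree expander.

**Remark 1.** In the middle range, the optimal graph $\widehat W$ is close to $W_0$. Replacing $\widehat W$ by $W_0$ and using (8) below gives $\beta\|\widehat W-W_0\|_F^2\le2KM$. In comparison, $\beta\|W_0\|_F^2\ge\Lambda(d_{\min}/d_{\max})^2$, where $d_{\min}$ is the smallest degree of $W_0$. If the degrees are comparable, the relative change tends to zero.

### B. How Many Clusters Does the Model Return?

Let $\mathcal C_1,\dots,\mathcal C_k$ be a fair partition with $k\le K$. Let $H$ have columns $\mathbf 1_{\mathcal C_j}/\sqrt{|\mathcal C_j|}$, and define

$$\lambda^-=\|H^\top L_0H\|_2,\qquad \lambda^+=\min_{\substack{\|v\|=1\\ F^\top v=0,\ H^\top v=0}}v^\top L_0v,\qquad r=\|(P-HH^\top)L_0H\|_F .$$

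If the indicators span the eigenvectors of the $k$ smallest eigenvalues of the fair graph, then $\lambda^-=\tilde\lambda_k$, $\lambda^+=\tilde\lambda_{k+1}$ and $r=0$. For an injection $\pi:[k]\to[K]$, let $\mathcal M_j$ be the set of nodes of $\mathcal C_j$ whose label is not $\pi(j)$.

**Proposition 2.** *Suppose that, for some $g>0$,*

$$\lambda^-+g\le\frac\gamma\mu\sqrt{|\mathcal C_j|}\le\lambda^+-g\qquad\text{for all }j\in[k]. \tag{6}$$

*Then, for every minimizer of $J$, there is an injection $\pi$ such that*

$$\sum_{j=1}^k\frac{|\mathcal M_j|}{|\mathcal C_j|}\le\underbrace{\frac{12r^2}{g^2}}_{\text{fit of the partition}}+\underbrace{\frac{6\mathcal E}{\mu g}}_{\text{convexification error}}. \tag{7}$$

*Proof.* See Appendix B. ∎

Condition (6) does not involve $K$. Whenever the right side of (7) is small, the model returns the same $k$ clusters even if more were requested. Almost no nodes receive the remaining labels. Thus $\gamma/\mu$ is a resolution parameter, and it selects a partition when it falls in the corresponding eigengap, rescaled by the cluster sizes.

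### C. When Does the Output Collapse?

Taking $k=1$ in Proposition 2 shows that the output is essentially one cluster when $\Gamma<\mu\tilde\lambda_2$ and the error term is small. The true threshold is larger. Let

$$\tau_c=4-2\sqrt2\approx1.172 .$$

**Proposition 3.** *Suppose that $\tau:=\max\{1,\Gamma/(\mu\tilde\lambda_2)\}<\tau_c$. For every minimizer of $J$, the fraction of nodes outside the largest cluster is at most*

$$\frac{\mathcal E}{\Gamma(1-\tau/\tau_c)}.$$

*Proof.* See Appendix C. ∎

Proposition 4 below shows that $\tau_c$ cannot be increased.

The fairness constraint can only raise the second eigenvalue, so it can only enlarge this range of collapse. For example, let $W_0$ consist of two expanders, each formed by one sensitive group. Take $\Gamma/\mu$ equal to the third eigenvalue of $L_0$, and let $1\ll M\ll\Lambda$. Without the constraint, Proposition 2 gives the two components. With it, Proposition 3 gives a single cluster. Here the model achieves fairness by not partitioning the data.

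### D. Connections to Existing Works

*1) Connections to rank-constrained graph learning:* In [1], [8], [9], a large $\mu$ is viewed as a way to create $K$ communities. Appendix A shows that $K$ small eigenvalues can be obtained at the price $\mathcal E_2$, by changing only the edges of $m$ nodes. It is known that localized eigenvectors can spoil SC on a given graph [19], [20]. Here the objective creates such vectors itself, and their effect can be computed. The loss of norm to a small set is analogous to concentration in the calculus of variations [21].

*2) Connections to convex relaxations:* For fixed labels, $J_{\rm sep}$ has the form of an unbalanced Procrustes problem, which is NP-hard in general [22]. In contrast, $J_{\rm cvx}$ is a convex program. Completing a square in it produces a trace term that plays the role of the explicit penalties in [17], [18].

*3) Connections to adaptive-neighbor models:* Consider the model of [11] as written in [1], with self-loops allowed. Here $W$ is row-stochastic, $f(W)=\sum_{i,j}(\omega_{ij}w_{ij}+\beta w_{ij}^2)$, and we define $L$, $d_{\max}$ and $\Delta$ from the symmetrized graph. Inequality (8) holds for the symmetrized weights, so the lower bound in (2) is unchanged.

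For the upper bound, move each entry touching the random set $\mathcal T$ of Appendix A to the diagonal of its row. This isolates $\mathcal T$. The expected mass moved is at most $2m$, and each unit costs at most $2\beta$. Hence (2) and Propositions 2 and 3 hold with $\mathcal E_2=4m\beta$.

## V. Joint Versus Separate Optimization

We now compare the two models on the variant of the stochastic block model from [4], with the smooth signals used in [1].

### A. Setups

We let $D\to\infty$ with $k,S,K\ge2$ fixed.

**Assumption 1.** There are $k$ planted clusters, and each cell $\mathcal C_j\cap\mathcal D_s$ has $D/(kS)$ nodes. Fix $0<\alpha<1$ and $a_1>a_2>a_3>a_4>0$. Pairs are joined independently with probability $a_tD^{-\alpha}$. Here $t=1,2,3,4$ according as the pair shares both cluster and group, only the group, only the cluster, or neither. Each edge has weight $1/n$, where $n\asymp D^{1-\alpha}$ is the expected number of neighbors. The resulting graph is $W^*$, with Laplacian $L^*$.

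**Assumption 2.** The columns of $X_o$ are independent $\mathcal N(0,(L^*)^\dagger+\sigma^2I)$ vectors, where $\sigma$ is fixed and $N\gg n^2\ln D$. We take $X=X_o$, $\xi=1/(1+\sigma^2)$, $\beta=\xi/4$ and $1\ll\mu\ll D^\alpha$. The resolution $\vartheta=\gamma\sqrt D/\mu>0$ is fixed.

**Remark 2.** The choice $X=X_o$ switches off the denoiser. The full model (1) makes the same choice if $(X_o,\xi)$ is replaced by $(tX_o,\xi/t^2)$ with $t$ large enough, depending on the instance. After rescaling $X$, this only multiplies the first term of (1) by $t$. The minimum of the other terms is a finite concave function of $(\omega_{ij})$, so it is locally Lipschitz in $X$. It is also bounded below. The first term is therefore an exact penalty for large $t$.

### B. Results

The first stage is accurate in this setting, so no failure below is due to a poorly estimated graph.

**Lemma 1.** *Under Assumptions 1 and 2, with probability tending to one, $W_0$ has exactly the edges of $W^*$, and their weights are uniformly $(1+o(1))/n$.*

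*Proof.* See Appendix D. ∎

Let $\Sigma=a_1+(k-1)a_2+(S-1)a_3+(k-1)(S-1)a_4$ and

$$\ell^-=\frac{k\,(a_2+(S-1)a_4)}{\Sigma},\qquad \ell^+=1-\frac{(a_1-a_2-a_3+a_4)_+}{\Sigma}.$$

Then $0<\ell^-<\ell^+$. A labeling is *consistent* if $\sum_j|\mathcal M_j|=o(D)$ for some injection $\pi$.

**Proposition 4.** *Under Assumptions 1 and 2, the following hold with probability tending to one.*

*(i) If $\vartheta<\tau_c\ell^-$, every minimizer of $J$ puts $D-o(D)$ nodes in one cluster.*

*(ii) If $K\ge k$ and $\sqrt k\,\ell^-<\vartheta<\sqrt k\,\ell^+$, every minimizer of $J$ is consistent. The upper limit can be dropped if $K=k$. The lower limit can be replaced by $\tau_c\ell^-$ if $k=2$.*

*(iii) If $h\le K$ divides $k$ and $\vartheta=\sqrt h\,\ell^-$, then, up to $o(D)$ nodes, every minimizer of $J$ has $h$ clusters, each a union of $k/h$ planted clusters.*

*(iv) For any $\vartheta$, every minimizer of $J_{\rm sep}$ is consistent if $K=k$, and misclassifies $\Omega(D)$ nodes if $K>k$.*

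*Proof.* See Appendix E. ∎

For $K=k=2$, the unified model jumps from one cluster to the planted partition exactly at $\vartheta=(4-2\sqrt2)\ell^-$. The separate model is consistent on both sides. For $K>k$ the comparison reverses: the separate model always fails, while the unified model is consistent on an interval of resolutions.

## VI. Conclusion

We showed that, for $1\ll M\ll\Lambda$, joint graph learning acts by convexifying the embedding constraint. The unified model then chooses its own number of clusters. This helps when $K$ is too large and harms when $\gamma/\mu$ is too small.

Our statements concern global minimizers, which alternating updates need not reach. The bounds are informative for large sparse graphs, and we make no claim about the small dense instances tested in [1]. The boundary scales $M\asymp1$ and $M\asymp\Lambda$, and the exact recovery threshold for $k\ge3$, remain open.

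## Appendix A: Proof of Proposition 1

We first bound the response of the graph to an embedding.

**Lemma 2.** *For every graph $W$ and every $Y\in\mathbb R^{D\times K}$,*

$$f(W)-f(W_0)+\mu\,\mathrm{Tr}(Y^\top LY)\ge\mu\,\mathrm{Tr}(Y^\top L_0Y)-\frac{M^2D}{\Lambda}\sum_i\|Y_i\|^4 .$$

*Proof.* The function $f-2\beta\sum_{i<j}w_{ij}^2$ is convex, and $W_0=(w^0_{ij})$ minimizes $f$ over a convex set. Hence

$$f(W)-f(W_0)\ge2\beta\sum_{i<j}(w_{ij}-w^0_{ij})^2. \tag{8}$$

Put $x_{ij}=w_{ij}-w_{ij}^0$ and $z_{ij}=\|Y_i-Y_j\|^2$. It remains to bound $\sum_{i<j}(2\beta x_{ij}^2+\mu x_{ij}z_{ij})$ from below. A non-edge of $W_0$ has $x_{ij}\ge0$ and contributes a nonnegative term. An edge contributes at least

$$-\frac{\mu^2z_{ij}^2}{8\beta}\ge-\frac{\mu^2}{\beta}\big(\|Y_i\|^4+\|Y_j\|^4\big).$$

Each node lies on at most $\Delta$ edges, and $\mu^2\Delta/\beta=M^2D/\Lambda$. ∎

*1) Lower bound in (2):* Fix $W$, $U\in\mathcal U$ and $t>0$. Let $Y_i$ be the projection of $U_i$ onto the ball of radius $t$. This projection is nonexpansive and multiplies each row by a number in $[0,1]$. Therefore

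$$\mathrm{Tr}(Y^\top LY)\le\mathrm{Tr}(U^\top LU),\qquad Y^\top Y\preceq I,\qquad\sum_i\|Y_i\|^4\le Kt^2 .$$

Since $(x-t)_+\le x^2/(4t)$, we also have

$$\delta:=\sum_i\|U_i-Y_i\|\le\frac K{4t}.$$

Set $V=PY\in\overline{\mathcal U}$. The range of $I-P$ lies in the span of the group indicators, so $\|(I-P)e_i\|\le(\zeta D)^{-1/2}$. As $Y-V=(I-P)(Y-U)$, it follows that $\|Y-V\|_F\le\delta/\sqrt{\zeta D}$. Using $\|L_0\|_2\le2d_{\max}$ and $\|Y+V\|_F\le2\sqrt K$, we obtain

$$\mu\big|\mathrm{Tr}(Y^\top L_0Y)-\mathrm{Tr}(V^\top L_0V)\big|\le\frac{4M\sqrt K\,\delta}{\sqrt{\zeta D}},$$

$$2\gamma|\langle Q,U-V\rangle|\le2\gamma\big(\delta+\sqrt D\,\|Y-V\|_F\big)\le\frac{4\Gamma\delta}{\sqrt{\zeta D}}.$$

Lemma 2 now gives

$$f(W)-f(W_0)+\Phi_L(U,Q)\ge\Phi_{L_0}(V,Q)-\frac{KM^2Dt^2}{\Lambda}-\frac{K(M\sqrt K+\Gamma)}{t\sqrt{\zeta D}} .$$

For $t=(\Lambda/M)^{1/3}/\sqrt D$, the two error terms sum to at most $\mathcal E_1$.

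*2) Upper bound in (2):* Fix $V\in\overline{\mathcal U}$ and let $\varepsilon=1/(1+M)$. Choose a set $\mathcal T$ of $m$ nodes uniformly at random. Form $W'$ from $W_0$ by multiplying every edge touching $\mathcal T$ by $\varepsilon$.

Let $\rho_i$ be the fraction of the original degree of node $i$ carried by these edges, so that $\mathbb E\rho_i\le2m/D$. The degree of $i$ is multiplied by $1-\rho_i+\varepsilon\rho_i\ge\varepsilon^{\rho_i}$. The other terms of $f$ do not increase. Hence some choice of $\mathcal T$ satisfies

$$f(W')-f(W_0)\le2m\ln(1+M).$$

The vectors supported on $\mathcal T$ and orthogonal to the columns of $F$ and $V$ form a space of dimension at least $m-(S-1)-K=K$. Let $B$ have $K$ orthonormal columns in this space. As in the classical dilation of a contraction [23], put

$$U_\pm=V\pm B(I-V^\top V)^{1/2}\in\mathcal U .$$

Let $L'$ be the Laplacian of $W'$. Averaging over the two signs cancels the terms linear in $B$. Since $L'\preceq L_0$,

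$$\min_\pm\Phi_{L'}(U_\pm,Q)\le\Phi_{L_0}(V,Q)+\mu\,\mathrm{Tr}(B^\top L'B).$$

The last term is at most $\mu\sum_{i\in\mathcal T}L'_{ii}\le mM/(1+M)\le m\ln(1+M)$. The total error is at most $\mathcal E_2$.

*3) Inequality (3):* Choosing $W=W_0$ gives $J\le J_{\rm sep}$. For the other side, apply Lemma 2 with $Y=U$ and use $\sum_i\|U_i\|^4\le K$.

*4) Inequality (4):* The maximum of $\langle Q,U\rangle$ over $\mathcal U$ is $\|Z^\top Q\|_*$, which gives the lower bound. For the upper bound, take a maximizing $U$ and $W=W_0/(1+x)$ with $x=2KM/D$. The remaining terms total at most $D\ln(1+x)+Dx/(1+x)\le2D\ln(1+x)$. ∎

## Appendix B: Proof of Proposition 2

Put $\theta_j=\gamma\sqrt{|\mathcal C_j|}/\mu$, and let $\Theta$ be diagonal with $\Theta_{ii}=\theta_j$ for $i\in\mathcal C_j$. For a labeling $Q$, let $\bar Q=(\gamma/\mu)\Theta^{-1}Q$. Every row of $Q$ is a unit vector, so completing the square gives

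$$\frac1\mu\Phi_{L_0}(V,Q)=\mathrm{Tr}\big(V^\top(L_0-\Theta)V\big)+\|\Theta^{1/2}(V-\bar Q)\|_F^2-\sum_j\theta_j. \tag{9}$$

For the labeling given by $\mathcal C_1,\dots,\mathcal C_k$, the matrix $V=\bar Q=[H,0]$ belongs to $\overline{\mathcal U}$. Its value in (9) is $\mathrm{Tr}(H^\top(L_0-\Theta)H)-\sum_j\theta_j$.

Now let $Q$ minimize $J$, and let $V$ attain $J_{\rm cvx}(Q)$. Write $V=HA+V_\perp$ with $A=H^\top V$, so that $AA^\top\preceq I$. Define

$$x=k-\|A\|_F^2,\qquad y=\|V_\perp\|_F^2,\qquad z=\|V-\bar Q\|_F^2 .$$

The range of $H$ is invariant under $\Theta$, so $V_\perp^\top\Theta H=0$. Consequently,

$$\begin{aligned}&\mathrm{Tr}\big(V^\top(L_0-\Theta)V\big)-\mathrm{Tr}\big(H^\top(L_0-\Theta)H\big)\\&\quad=\big\langle H^\top(\Theta-L_0)H,\ I-AA^\top\big\rangle+\mathrm{Tr}\big(V_\perp^\top(L_0-\Theta)V_\perp\big)+2\langle V_\perp,L_0HA\rangle .\end{aligned}$$

The three terms are at least $(\theta_{\min}-\lambda^-)x$, $(\lambda^+-\theta_{\max})y$ and $-2r\sqrt y$, respectively. Thus (5) and (9) imply

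$$(\theta_{\min}-\lambda^-)x+(\lambda^+-\theta_{\max})y+\theta_{\min}z\le2r\sqrt y+\mathcal E/\mu. \tag{10}$$

So far we have not used (6). Under (6), each coefficient on the left is at least $g$. Since $2r\sqrt y\le gy/2+2r^2/g$,

$$x+\frac y2+z\le\frac{2r^2}{g^2}+\frac{\mathcal E}{\mu g}.$$

Let $O\in\mathbb R^{k\times K}$ be obtained from $A$ by replacing its $k$ singular values by one. These values lie in $[0,1]$, so $\|A-O\|_F^2\le x$. Hence

$$\|\bar Q-HO\|_F^2\le3z+\tfrac32(x+y)\le3\big(x+\tfrac y2+z\big).$$

We finish with a counting argument in the manner of [13]. The rows and columns of $O$ have norm at most one, so the pairs $(j,l)$ with $O_{jl}>1/\sqrt2$ form a partial matching. Extend it to an injection $\pi$. A node of $\mathcal C_j$ with label $l\ne\pi(j)$ contributes

$$\frac{2-2O_{jl}}{|\mathcal C_j|}\ge\frac{2-\sqrt2}{|\mathcal C_j|}$$

to $\|\bar Q-HO\|_F^2$. As $3/(2-\sqrt2)<6$, inequality (7) follows. ∎

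## Appendix C: Proof of Proposition 3

Let $u=\mathbf 1/\sqrt D$ and $q=Q/\sqrt D$. Then $p=q^\top u$ is the vector of cluster proportions. Put $s=\|p\|$ and $s_0=1/\sqrt2$, so that $\tau_c=2/(1+s_0)$. A subscript $c$ on a matrix denotes left multiplication by $I-uu^\top$.

**Lemma 3.** *Let $\tau\ge1$, $V^\top V\preceq I$ and $T=I+\tau pp^\top/s$. Then*

$$2\tau\langle q,V\rangle-\|V_c\|_F^2\le b_\tau(s)-\|V_c-\tau q_cT^{-1}\|_F^2,$$

*where $b_\tau(s)=2\tau-\tau(1-s)\big[2-\tau(1+\min\{s,s_0\})\big]$.*

*Proof.* Put $\hat p=p/s$. Since $\|V\hat p\|\le1$,

$$2u^\top V\hat p\le1+(u^\top V\hat p)^2\le2-\|V_c\hat p\|^2 .$$

Also $\langle q,V\rangle=s\,u^\top V\hat p+\langle q_c,V_c\rangle$. Using $T\succeq I$, we get

$$\begin{aligned}2\tau\langle q,V\rangle-\|V_c\|_F^2&\le2\tau s+2\tau\langle q_c,V_c\rangle-\mathrm{Tr}(V_cTV_c^\top)\\&\le2\tau s+\tau^2\,\mathrm{Tr}(q_cT^{-1}q_c^\top)-\|V_c-\tau q_cT^{-1}\|_F^2 .\end{aligned}$$

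We have $q_c^\top q_c=\mathrm{diag}(p)-pp^\top$ and $T^{-1}=I-\frac{\tau s}{1+\tau s}\hat p\hat p^\top$. The first two terms on the right therefore equal

$$2\tau s+\tau^2(1-s^2)-\frac{\tau^3}{s(1+\tau s)}\Big(\sum_lp_l^3-s^4\Big). \tag{11}$$

The last bracket is nonnegative by the Cauchy–Schwarz inequality. Dropping it gives $b_\tau(s)$ when $s\le s_0$.

For $s>s_0$, use the identity

$$1-3s^2+2\sum_lp_l^3=6\sum_{i<j<l}p_ip_jp_l\ge0 .$$

It shows that the bracket is at least $(1-s^2)(s^2-s_0^2)$. Since $\tau(1+s)\ge1+\tau s$ and $s+s_0\ge s$, the subtracted term in (11) is at least $\tau^2(1-s)(s-s_0)$. Again (11) is at most $b_\tau(s)$. ∎

We now prove the proposition. On the fair subspace, $L_0\succeq\tilde\lambda_2(I-uu^\top)$, and $\mu\tilde\lambda_2\ge\Gamma/\tau$. Lemma 3 gives

$$J_{\rm cvx}(Q)\ge-\frac\Gamma\tau\,b_\tau(s)\ge-2\Gamma+2\Gamma(1-s)(1-\tau/\tau_c). \tag{12}$$

A constant labeling attains $-2\Gamma$ with $V=q$. By (5), a minimizer of $J$ therefore has $2\Gamma(1-s)(1-\tau/\tau_c)\le\mathcal E$. Finally, $1-\max_lp_l\le1-s^2\le2(1-s)$. ∎

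## Appendix D: Proof of Lemma 1

Let $\overline W=\mathbb EW^*$ and $E=W^*-\overline W$. By the Chernoff and matrix Bernstein inequalities [24], the following hold with probability tending to one:

- every weighted degree $d_i^*$ is $1+o(1)$;
- any two nodes have $O(D^{1-2\alpha}+\ln D)=o(n)$ common neighbors;
- $\|E\|_2=O(\sqrt{\ln D/n})\le D^{-c}$ for a constant $c>0$.

The matrix $\overline W$ is symmetric and stochastic, with off-diagonal entries of order $1/D$. Its eigenvalues on $\mathbf 1^\perp$ are thus bounded away from $\pm1$. Hence the graph is connected, and both $G=(L^*)^\dagger$ and $(I+W^*)^{-1}$ have bounded spectral norm. All estimates below are uniform over nodes and pairs.

*1) The covariance:* We expand $G$ around the inverse degrees, as is done for resistance distances in [25]. Let $\Pi=\mathrm{diag}(d^*)^{-1}W^*$, fix $j$, and put $v=Ge_j-e_j/d_j^*$.

From $GL^*e_j=e_j-\mathbf 1/D$, we get $d_j^*v=GW^*e_j-\mathbf 1/D$. Thus $\|v\|=O(n^{-1/2})$. From $L^*Ge_j=e_j-\mathbf 1/D$, we get $v=\Pi e_j/d_j^*+\Pi v+O(1/D)$ entrywise. Substituting this equation into itself gives

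$$v=(\Pi+\Pi^2)e_j/d_j^*+\Pi^2v+O(1/D).$$

For $i\ne j$, the bound on common neighbors gives $(\Pi^2)_{ij}=o(1/n)$. Each row of $\Pi^2$ has the form $(W^*b)^\top$ with $\|b\|=O(n^{-1/2})$ and $\|b\|_1=O(1)$. Its norm is at most $\|E\|_2\|b\|+O(D^{-1/2})=o(n^{-1/2})$. Hence $\Pi^2v=o(1/n)$ entrywise.

The entries of $C=XX^\top/N$ differ from those of $G+\sigma^2I$ by $O(\sqrt{\ln D/N})=o(1/n)$, with probability tending to one. We conclude that

$$C_{ij}=W^*_{ij}+o(1/n)\quad(i\ne j),\qquad\xi C_{ii}=1+o(1). \tag{13}$$

*2) A bound in the maximum norm:* We have $\|E^t\|_\infty\le\min\{3^t,D^{1/2-ct}\}$. Summing over $t$ gives $\|(I+E)^{-1}\|_\infty=O(1)$. If $(I+W^*)x=b$ with $\|b\|_\infty\le1$, then $\|x\|=O(\sqrt D)$, and so $\|\overline Wx\|_\infty=O(1)$. Since $x=(I+E)^{-1}(b-\overline Wx)$,

$$\|(I+W^*)^{-1}\|_\infty=O(1). \tag{14}$$

*3) The learned graph:* The optimality conditions for $f$ are $4\beta w_{ij}=(1/d_i+1/d_j-\omega_{ij})_+$. As $4\beta=\xi$, they hold if there are numbers $t_i$ such that

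$$w_{ij}=2(C_{ij}-t_i-t_j)_+,\qquad\sum_{j\ne i}w_{ij}=\frac1{\xi(C_{ii}-2t_i)}. \tag{15}$$

Take $t_i=(1/4+x_i)/n$ with $\|x\|_\infty\le1/8$, and define $w_{ij}$ by the first equation. By (13), $w_{ij}=0$ on the non-edges of $W^*$, and $w_{ij}=(1-2x_i-2x_j+o(1))/n>0$ on its edges.

The second equation of (15) becomes $(I+W^*)x=\psi(x)$, where $\psi$ is continuous and $\|\psi(x)\|_\infty=o(1)$ uniformly on the cube. By (14) and Brouwer's fixed point theorem, it has a solution with $\|x\|_\infty=o(1)$. The resulting graph is the unique minimizer $W_0$. ∎

## Appendix E: Proof of Proposition 4

By Lemma 1, $\|L_0-(I-\overline W)\|_2=o(1)$, $M=(1+o(1))\mu$ and $\Lambda\asymp D^\alpha$. Hence $\mathcal E=o(\mu)$.

The fair subspace is the orthogonal sum of four eigenspaces of $I-\overline W$. Direct multiplication gives their eigenvalues, up to $o(1)$.

| Vectors | Eigenvalue |
|---|---|
| constant | $0$ |
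| constant on clusters, with zero sum | $\ell^-$ |
| constant on cells, with zero sum on each cluster and each group | $1-(a_1-a_2-a_3+a_4)/\Sigma$ |
| zero sum on each cell | $1$ |

Thus $\tilde\lambda_2\to\ell^-$, and the planted partition has $\lambda^\pm\to\ell^\pm$ and $r\to0$. Part (i) follows from Proposition 3, and the first claim of (ii) from Proposition 2.

*1) The case $K=k$:* All $\theta_j$ equal $\theta=\vartheta/\sqrt k$. Moreover, $\|V\|_F^2\le k$ gives $y\le x\le k$. Inequality (10) becomes

$$(\theta-\lambda^-)(x-y)+(\lambda^+-\lambda^-)y+\theta z\le o(1).$$

If $\theta>\ell^-$, then $x,y,z\to0$, and the counting argument of Appendix B gives consistency.

For the separate model, $H\in\mathcal U$, so the same inequality holds with $V\in\mathcal U$. Now $x=y$, and consistency follows for every $\theta>0$.

*2) The case $k=2$, and part (iii):* Put $\tau=\vartheta/\ell^-$ and $\kappa=\ell^+/\ell^--1>0$. In the notation of Appendices B and C, every $V\in\overline{\mathcal U}$ satisfies

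$$-\frac{\Phi_{L_0}(V,Q)}{\mu\ell^-}\le2\tau\langle q,V\rangle-\|V_c\|_F^2-\kappa\|V_\perp\|_F^2+o(1). \tag{16}$$

Equality holds up to $o(1)$ when $V_\perp=0$. If $\nu_j$ is the distribution of labels in $\mathcal C_j$, then

$$\|(I-HH^\top)q\|_F^2=\frac1k\sum_j(1-\|\nu_j\|^2). \tag{17}$$

When (17) tends to zero, each planted cluster has a single label up to $o(D)$ nodes.

Let $k=2$ and $\tau_c<\tau\le\sqrt2$. The function $b_\tau$ is strictly increasing on $[0,s_0]$ and strictly decreasing on $[s_0,1]$. For the planted labels, $V=u\hat p^\top+\tau q_c$ has nonzero singular values $1$ and $\tau/\sqrt2$. It is feasible and attains $b_\tau(s_0)+o(1)$ in (16). By (5) and Lemma 3, a minimizer of $J$ and its optimal $V$ must satisfy

$$s\to s_0,\qquad\|V_\perp\|_F\to0,\qquad\|V_c-\tau q_cT^{-1}\|_F\to0 .$$

Since $\|T\|_2\le1+\tau$, the last two limits force (17) to zero. The first limit shows that the two planted clusters have different labels. This completes (ii).

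For (iii), we have $\tau^2=h$ and

$$2\tau\langle q,V\rangle-\|V_c\|_F^2=h+\|V^\top u\|^2-\|V-\tau q\|_F^2\le h+1 .$$

Merging the planted clusters into $h$ equal parts and taking $V=\tau q$ attains this bound, with $V_\perp=0$. Thus a minimizer of $J$ has $\|V-\tau q\|_F\to0$, $\|V_\perp\|_F\to0$ and $\|V^\top u\|\to1$. In particular, (17) tends to zero.

Furthermore, $V^\top V\preceq I$ gives $hp_l\le1+o(1)$, while $\|V^\top u\|\to1$ gives $\sum_lp_l(1-hp_l)\to0$. Each $p_l$ is therefore $o(1)$ or $1/h+o(1)$, which proves (iii).

*3) The separate model with $K>k$:* The eigenspace for $\ell^+$ contains a unit vector $v$ that is supported on four disjoint sets of equal size and has constant modulus on them. If $a_1-a_2-a_3+a_4>0$, use alternating signs on the four cells of two clusters and two groups. Otherwise, use two positive and two negative subsets of one cell, each of size $\lfloor D/(4kS)\rfloor$.

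Let $\mathcal T\subset\mathcal C_1$ be one of the positive sets, and write $|\mathcal T|=\varphi D/k$. Then $\varphi$ tends to $1/S$ or $1/(4S)$. Let $Q'$ be the planted labeling with $\mathcal T$ split off as a new cluster. Apart from zero rows, the matrix $\sqrt{k/D}\,Q'^\top[H,v]$ is the direct sum of $I_{k-1}$ and

$$\begin{pmatrix}\varphi&\sqrt\varphi/2\\1-\varphi&-\sqrt\varphi/2\end{pmatrix}.$$

The squared nuclear norm of a $2\times2$ matrix is its squared Frobenius norm plus twice the modulus of its determinant. For this block it is at least $1-2\varphi(1-\varphi)+\sqrt\varphi$. This exceeds one because $\sqrt\varphi(1-\varphi)<1/2$.

Complete $[H,v]$ to a matrix $U$ of the $K$ lowest fair eigenvectors of $I-\overline W$, and rotate it optimally toward $Q'$. For a constant $c'>0$, we obtain

$$J_{\rm sep}(Q')\le\mu\sum_{j\le K}\tilde\lambda_j-2\Gamma(\sqrt k+c')+o(\mu).$$

If $Q$ misclassifies $\epsilon D$ nodes, then $\|Q\|_*=\sqrt D\sum_l\sqrt{p_l}\le\sqrt D(\sqrt k+\sqrt{K\epsilon})$. Hence

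$$J_{\rm sep}(Q)\ge\mu\sum_{j\le K}\tilde\lambda_j-2\Gamma\big(\sqrt k+\sqrt{K\epsilon}\big).$$

Since $\Gamma=\vartheta\mu$, every minimizer of $J_{\rm sep}$ has $\epsilon\ge c'^2/K-o(1)$. This completes (iv). ∎
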